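# The regret of score based Bayesian information criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Underhill and Smith (2016) select Bayesian models by a tailored posterior score, corrected for the bias of using the data twice. We ask how much expected utility this choice loses, and how little any choice could lose. We consider independent observations and two fixed regular models whose forecasts agree in the limit, but whose difference in expected score varies to first order with the estimation error, as can happen under misspecification. We find the exact coefficient of $n^{-3/2}$ in the regret of any criterion whose penalty concentrates at a constant. The best constant is in general not the bias. It is zero if the score depends on a single real-valued forecast, or if the models differ by one parameter. The uncorrected score then has regret $O(n^{-5/2+\epsilon})$ for smooth scores and $O(n^{-2+\epsilon})$ for quantile scores, so subtracting a non-zero bias, as leave-one-out cross-validation also does, loses a power of $n$. We characterise when any rule can improve locally on $n^{-3/2}$. In two normal location comparisons we determine the minimax regret. It has order $n^{-5/2}$ for a marginal logarithmic score. For a quantile score, over a class of $\beta$-Hölder densities for which both models miss the quantile on the same side, it has order $n^{-3/2-\max\{1/2,\,2\beta/(2\beta+1)\}}$.

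**Keywords:** Scoring rules, Bayesian model selection, Information criteria, Minimax regret

## 1 Introduction

An analyst who compares two fitted models usually has to release one of them. Her client may care only about an upper quantile, or about one margin of a larger network. He judges the comparison by the future score of the model he receives.

The Bayesian posterior score information criterion (BPSIC) of Underhill and Smith (2016) is designed for this situation. Each model is updated by Bayes' rule and then assessed, in its current state, under the client's score. Since the same data serve both purposes, an estimate of the resulting optimism is subtracted. Later work has made such estimates more general and easier to compute. However, an unbiased estimate of each score need not give the best choice between the models.

Suppose, for example, that both models forecast a quantile which is too low. The data show this clearly, and the better model is essentially the one whose current forecast is higher. The error in the in-sample comparison is roughly a product of two factors: the error in the estimated slope of the score, and the gap between the forecasts. This product has a non-zero mean, which is the bias. But the choice is in doubt only when the gap is nearly zero, and then the product is nearly zero too. Subtracting the bias introduces an error in exactly the samples where it can change the decision.

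This paper makes the argument precise for general regular models. It also gives lower bounds, valid for every selection rule, on how far the BPSIC can be improved.

In Section 2 we define regret and review earlier work. Section 3 gives the optimal penalty and characterises the comparisons in which the rate $n^{-3/2}$ can be beaten. Sections 4 and 5 determine the minimax regret for a marginal logarithmic score and for a quantile score. The proofs are in the appendix.

## 2 Regret based model selection

Let $y=(y_1,\dots,y_n)$ and a future observation $z$ be independent draws from $P$. Models $M_1,M_2$ have densities $f_{1,\theta_1},f_{2,\theta_2}$ and priors $\pi_1,\pi_2$; we allow $M_1$ to have no parameter. Write $\theta=(\theta_1,\theta_2)\in\Theta\subset\mathbb R^p$, $\pi=\pi_1\pi_2$, and

$$\ell(\theta,z)=\log f_{1,\theta_1}(z)+\log f_{2,\theta_2}(z),\qquad d(\theta,z)=S(f_{2,\theta_2},z)-S(f_{1,\theta_1},z),$$

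where higher values of the score $S$ are preferred. The posterior formed from $\pi$ and $\ell$ is the product of the two posteriors. The true and apparent advantages of $M_2$ are

$$\Delta_P=E_{\theta|y}E_z[d(\theta,z)],\qquad \hat\Delta=\frac1n\sum_{i=1}^nE_{\theta|y}[d(\theta,y_i)].$$

A rule which selects $M_2$ with probability $\delta(y)$ has *regret*

$$R_n(P,\delta)=E_y\big[\max(\Delta_P,0)-\delta(y)\Delta_P\big].$$

The first term does not involve $\delta$, so minimising regret is the same as maximising the client's expected score.

A criterion with *penalty* $\hat c_n$ selects $M_2$ when $n\hat\Delta>\hat c_n$. The *uncorrected* rule, in the spirit of Aitkin (1991), has $\hat c_n=0$. Leave-one-out cross-validation (LOO-CV) has

$$\hat c_n=\sum_i\big(E_{\theta|y}-E_{\theta|y_{-i}}\big)[d(\theta,y_i)].$$

The BPSIC, which extends Ando (2007), uses the difference between the two models' values of

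$$\begin{aligned}n\hat b_S={}&E_{\theta|y}[C_S+\log\pi]-(C_S+\log\pi)(\hat\theta)+\tfrac12\operatorname{Tr}(J_n^SJ_n^{-1})\\&+\operatorname{Tr}(J_n^SJ_n^{-1}I_nJ_n^{-1})-nU_n^S(\bar\theta-\hat\theta).\end{aligned}\tag{1}$$

Here $C_S(\theta)=\sum_iS(f_\theta,y_i)$, and $\hat\theta,\bar\theta$ are the posterior mode and mean. The gradient and Hessian of $C_S+\log\pi$ are $nU_n^S$ and $-nJ_n^S$, and the Hessian of the log posterior is $-nJ_n$. The matrix $I_n$ averages the outer products of the gradients of $\log f_\theta(y_i)+n^{-1}\log\pi$. All are evaluated at $\hat\theta$. We call the second trace the *sandwich term*.

Most related work concerns the estimation of bias. Following Stone (1977), Commenges et al. (2012) approximate LOO-CV when the fitting and assessment losses differ. Iba and Yano (2022) obtain an asymptotically unbiased criterion for arbitrary losses from a posterior covariance, and Iyengar et al. (2023) treat general data-driven decisions. That estimation error enters to first order when the two losses differ is familiar in forecast evaluation (West (1996); see also Hansen and Dumitrescu (2013)). Choi et al. (2026) identify the limiting target of Bayesian selection under such a mismatch.

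It is also known that estimation and selection are different tasks. Yang (2007) and Wager (2019) show that shared noise cancels in a comparison, and Arlot and Celisse (2010) review reasons for overpenalising. Closest to our conclusion, Iyengar et al. (2024) show that in-sample evaluation is often no worse than cross-validation in terms of interval coverage. These results do not give the regret rates studied here. To our knowledge the optimal penalty, the polynomial advantage of the uncorrected score and the lower bounds below are new.

## 3 Optimal penalties for score based criteria

We place the limiting parameter value at $\theta=0$, an interior point of $\Theta$, and use dots for derivatives there. We assume the following, for a function $F(z)$ with finite moments of all orders.

- **(A1)** On a ball about $0$, $\pi$ is positive and twice continuously differentiable, and $\ell(\cdot,z)$ has continuous derivatives of orders one to four, bounded by $F(z)$. Also $E\dot\ell=0$, and $J=-E\ddot\ell$ is positive definite.
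- **(A2)** $E_yE_{\theta|y}\big[|\theta|^4\mathbb 1(|\theta|>\rho)\big]=O(n^{-k})$ for all $\rho,k>0$.
- **(A3)** $|d(\theta,z)|\le F(z)(|\theta|+|\theta|^2)$ on $\Theta$, and $E_zd(\theta,z)$ is three times continuously differentiable near $0$. There are a vector $\dot d(z)$ with $|\dot d|\le F$ and an $\alpha\in(0,1]$ such that $r(\theta,z)=d(\theta,z)-\theta^T\dot d(z)$ satisfies $E_zr^2=O(|\theta|^{2+2\alpha})$ as $\theta\to0$.
- **(A4)** Put $U=E\dot d$ and $a(z)=U^TJ^{-1}\dot\ell(z)$. The sum of some fixed number of independent copies of $a(z)$ has a bounded density.

The first two are regularity conditions. Condition (A3) includes $d(0,z)=0$: the forecasts agree in the limit, as when an extra parameter has pseudo-true value zero. Smooth scores have $\alpha=1$. Quantile and absolute error scores have $\alpha=1/2$ when $P$ has a smooth density. Condition (A4) requires $U\ne0$. It therefore excludes the full logarithmic score, and proper scores applied to correctly specified models.

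Let $(X,W)$ be centred Gaussian, with the covariance of $(J^{-1}\dot\ell(z),\dot d(z))$, and define

$$V=E[XX^T],\qquad K=E[WX^T],\qquad \sigma^2=U^TVU>0.$$

The asymptotic bias of $n\hat\Delta$ is $E[W^TX]=\operatorname{Tr}K$. We say that $\hat c_n$ *settles at* $c$ if $P(|\hat c_n-c|>\eta)=O(n^{-k})$ for all $\eta,k>0$.

**Theorem 1** *Under (A1)–(A4), a criterion whose penalty settles at $c$ satisfies*

$$\lim_{n\to\infty}n^{3/2}R_n(P,\delta)=\frac{(c-c^\star)^2+\omega}{2\sqrt{2\pi}\,\sigma},$$

*where $\omega=\operatorname{var}(W^TX\mid U^TX=0)$ and*

$$c^\star=E[W^TX\mid U^TX=0]=\operatorname{Tr}K-\frac{U^TVKU}{U^TVU}.\tag{2}$$

*The penalty of LOO-CV settles at $\operatorname{Tr}K$.*

The best constant penalty is thus the optimism *given that the models are tied*. Sometimes a tie removes the optimism altogether. Let

$$\mathcal N=\{x\in\operatorname{range}V:U^Tx=0\}.$$

We call the comparison **one-dimensional** if $x^T\dot d(z)=0$ almost surely for each $x\in\mathcal N$.

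A rule tailored to one known $P$ has no regret, so lower bounds must involve neighbouring distributions. For a bounded function $\phi$ with $E\phi=0$, put $dP_{n,\phi}=(1+\phi/\sqrt n)\,dP$. The limiting forecasts need not agree under $P_{n,\phi}$.

**Theorem 2** *Assume (A1)–(A4).*

*(i) Suppose the comparison is one-dimensional. Then $c^\star=\omega=0$. For every $\phi$ and $\epsilon>0$, the uncorrected rule satisfies*

$$R_n(P_{n,\phi},\delta)=O(n^{-3/2-\alpha+\epsilon}),$$

*whereas a criterion whose penalty settles at $c$ satisfies*

$$n^{3/2}R_n(P_{n,\phi},\delta)\to\frac{c^2}{2\sqrt{2\pi}\,\sigma}\exp\Big(-\frac{(E[\phi a])^2}{2\sigma^2}\Big).$$

*(ii) Otherwise there is a $\phi$ such that*

$$\liminf_{n\to\infty}\ n^{3/2}\inf_\delta\max\{R_n(P,\delta),R_n(P_{n,\phi},\delta)\}>0,$$

*where the infimum is over all rules. Every criterion whose penalty settles attains this order.*

Note that:

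1. The comparison is one-dimensional if the score depends on each model only through one smooth real-valued forecast, such as an unconditional mean or quantile, with a common limit. Indeed $\dot d(z)$ is then a scalar multiple of a fixed vector, which must be parallel to $U$. The models may have any dimensions and need not be nested.

2. It is also one-dimensional, for any score, if $M_1$ fixes one coordinate of $\theta_2$ at its limiting value. This includes adding one covariate to a regression. To see it, let $J_1,J_2$ be the two diagonal blocks of $J$. Block inversion gives $J_2^{-1}-\operatorname{diag}(J_1^{-1},0)=vv^T$ for some vector $v$. Each $x\in\operatorname{range}V$ has the form $(J_1^{-1}s_{(1)},J_2^{-1}s)$, where $s_{(1)}$ omits the fixed coordinate of $s$. Hence $x^T\dot d(z)=(v^Ts)\,v^T\dot S(z)$, with $\dot S$ the gradient of the score of $M_2$. By (A4), $E[v^T\dot S]\neq0$, so $U^Tx=0$ forces $v^Ts=0$.

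3. In case (i), a more accurate estimate of a non-zero bias cannot help. Even the exact penalty $\hat c_n=\operatorname{Tr}K$ loses a factor of at least $n^{\alpha-\epsilon}$.

## 4 Stylised examples

### 4.1 Penalties for a marginal logarithmic score

Let $z=(z',z'')\in\mathbb R^p\times\mathbb R^p$. Under $M_2$ the two parts are independent $N(\theta,I)$, with prior $N(0,\kappa^{-1}I)$, while $M_1$ fixes $\theta=0$. The client uses the logarithmic score of $z'$ alone, so $d=\theta^Tz'-|\theta|^2/2$. Suppose that the parts are in fact independent $N(\mu,I)$ and $N(-\mu,I)$, with $\mu\ne0$.

Our assumptions hold with $\alpha=1$, $U=\mu$ and $V=K=I/2$. Because $C_S+\log\pi$ is quadratic and the posterior is normal, (1) reduces to its sandwich term. This settles at the true bias $p/2$, so the BPSIC works exactly as intended.

Here $W-X$ is $N(0,I/2)$ and independent of $X$. Theorem 1 gives

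$$n^{3/2}R_n\to\frac{\{c-(p-1)/2\}^2+3(p-1)/4}{2\sqrt\pi\,|\mu|}.$$

The optimal penalty counts $p-1$ parameters where the BPSIC counts $p$. For $p\ge2$, the BPSIC has the best possible local rate by Theorem 2(ii), but its limiting regret exceeds that of $c^\star$ by the factor $1+1/\{3(p-1)\}$.

### 4.2 Minimax regret with one parameter

For $p=1$, both the BPSIC and LOO-CV have regret asymptotic to $n^{-3/2}/(8\sqrt\pi|\mu|)$. Let $\mathcal Q$ consist of the distributions $N(\mu',1)\otimes N(\mu'',1)$ with $1\le\mu'\le2$ and $|\mu'+\mu''|\le1/4$.

**Theorem 3** *In this comparison,*

$$\inf_\delta\sup_{P\in\mathcal Q}R_n(P,\delta)\asymp n^{-5/2},$$

*and the uncorrected rule attains this order.*

The BPSIC can therefore be improved here by a factor of order $n$, and the resulting rate cannot be improved further.

## 5 Quantile prediction – minimax regret in the 'catch up' experiment

To study the catch up effect of van Erven et al. (2012), Underhill and Smith compare the fixed model $M_1=N(0,1)$ with the learning model $M_2=N(\theta,1)$. We take these models, with any prior $N(\mu_0,1/\kappa)$, and use the quantile score from their other examples:

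$$S(f_\theta,z)=(z-q-\theta)\{\mathbb 1(q+\theta>z)-\tau\}.$$

Here $q$ is the standard normal $\tau$-quantile. The posterior is $N(\bar\theta,1/m)$, where $m=n+\kappa$ and $\bar\theta=(\sum_iy_i+\kappa\mu_0)/m$.

Fix $L,\nu>0$. Let $\mathcal G_0$ contain the densities $g$, with distribution function $G$, for which

$$g\le L,\qquad\int e^{|z|}g\le L,\qquad|\tau-G(q)|\ge\nu,\qquad\Big|\int zg\Big|\le\frac{\nu}{8L}.$$

The last two conditions make both limiting forecasts miss the true quantile on the same side. They do not require the forecasts to agree. For $\beta>0$, the class $\mathcal G_\beta$ also requires the $\beta$-Hölder norm of $g$ to be at most $L$.

We assume that the class contains a density $g_0$ with mean zero, continuous and positive at $q$, which satisfies the bounds by $L$ strictly. For $\tau=0.95$, the $N(0,2^2)$ density qualifies when $\nu=0.15$ and $L$ is large.

**Theorem 4** *For every $\beta\ge0$, under this assumption,*

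$$\inf_\delta\sup_{P\in\mathcal G_\beta}R_n(P,\delta)\asymp\begin{cases}n^{-2},&0\le\beta\le1/2,\\[2pt] n^{-3/2-2\beta/(2\beta+1)},&\beta>1/2.\end{cases}$$

*For $\beta\le1/2$ this order is attained by the uncorrected rule. For $\beta>1/2$ it is attained by selecting $M_2$ when*

$$C_S(\bar\theta)-C_S(0)>\frac{n}{2m}\,\hat g(q).\tag{3}$$

*Here $\hat g$ is a kernel density estimate with bandwidth $n^{-1/(2\beta+1)}$, using a bounded, compactly supported kernel whose moments of positive integer order below $\beta$ vanish.*

Rule (3) is exactly the BPSIC with $J_n^S=\hat g(q)+\kappa/n$ and with the sandwich term deleted. The change of regime at $\beta=1/2$ comes from posterior averaging, which smooths the kink in the score over a width $n^{-1/2}$. Finer features of $g$ have little effect on the correct choice.

Table 1 compares the methods at one distribution. Its first row scores each observation with the posterior from the earlier ones, in the prequential manner of Dawid (1984). For the BPSIC, $J_n^S$ may be any curvature estimate which settles at $g(q)$, such as the quantile Huber curvature suggested by Underhill and Smith, with threshold $n^{-1/3}$.

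**Table 1:** Regret for $P=N(0,2^2)$ and $\tau=0.95$ (constants rounded)

| Rule | Regret |
|---|---|
| Cumulative one-step-ahead score | $\sim0.036\,n^{-1/2}$ |
| BPSIC or LOO-CV | $\sim0.21\,n^{-3/2}$ |
| Uncorrected posterior score | $O(n^{-2})$ |
| Rule (3), for any fixed $\beta>1/2$ | $O(n^{-3/2-2\beta/(2\beta+1)})$ |

## 6 Discussion

These results support one part of the case for the BPSIC. In Table 1, assessing the current posterior in place of the cumulative record reduces regret by a factor of order $n$. The bias correction has a different status. It is appropriate for reporting the expected performance of a model, but for choosing between models the relevant quantity is (2).

Our analysis is asymptotic and concerns two models of fixed dimension. It says nothing against bias correction when $U=0$, which is the setting of the classical criteria. The exponents in Theorem 2(i) are shown to be sharp for $\alpha=1$ and $\alpha=1/2$ in the minimax sense of Theorems 3 and 4, rather than separately for every model.

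Two further questions seem natural. In case (ii) of Theorem 2 we have found the best rate and the best constant penalty, but not the best leading constant over all rules. Also, rule (3) uses the value of $\beta$, and we have not determined the cost of adapting to it.

## Appendix: Proofs of Theorems

### A.1 Notation

The letter $C$ denotes positive constants which may change from line to line. An event is *negligible* if its probability under $P$ is $O(n^{-k})$ for every $k$. We write $\xi_n\prec b_n$ if $\{|\xi_n|>n^\epsilon b_n\}$ is negligible for every $\epsilon>0$. For centred i.i.d. variables and $k\ge2$, we use Rosenthal's inequality

$$\Big\|\sum_{i\le n}\xi_i\Big\|_k\le C_k\big(\sqrt n\,\|\xi_1\|_2+n^{1/k}\|\xi_1\|_k\big).$$

Fix $\phi$, possibly zero, and put $P'=P_{n,\phi}$ and $\gamma=E[\phi\dot d]$. Let $\zeta(z)$ list the centred entries of $J^{-1}\dot\ell$, $\dot d$, $\phi$ and $\ddot\ell$. Set $\zeta_n=n^{-1/2}\sum_i\zeta(y_i)$, with first three blocks $X_n,W_n,T_n$. Its Gaussian limit $\zeta_\infty$ has corresponding blocks $X,W,T$. We write $E^0$ for expectation given $U^TX=0$, and put

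$$A_n=\sum_ia(y_i)=\sqrt n\,U^TX_n.$$

The likelihood ratio $\Lambda_n=\prod_i(1+\phi(y_i)/\sqrt n)$ satisfies

$$\log\Lambda_n-T_n+E\phi^2/2\prec n^{-1/2}.$$

It is at most $e^{T_n}$, so each of its moments is bounded. By (A2) and (A3), $\Delta_P$ and $\Delta_{P'}$ are bounded in $L^2(P)$. Hölder's inequality therefore shows that negligible events contribute $O(n^{-k})$ to either regret.

### A.2 Expansions and a local limit

**Lemma 5** *There is a polynomial $Q$ such that*

$$\begin{aligned}n\Delta_P-A_n-Q(\zeta_n)&\prec n^{-1/2},\\ n(\hat\Delta-\Delta_P)-W_n^TX_n&\prec n^{-\alpha/2},\\ n(\Delta_{P'}-\Delta_P)-\gamma^TX_n&\prec n^{-\alpha/2}.\end{aligned}$$

*The LOO-CV penalty satisfies $\hat c_n-\operatorname{Tr}K\prec n^{-\alpha/2}$.*

**Proof.** Fix a small $\epsilon>0$. Constants in exponents will not depend on $\epsilon$. Outside a negligible event, $\max_iF(y_i)\le n^\epsilon$ and $n^{-1}\sum_iF(y_i)\le C$. We may also assume that $\zeta_n$, and the centred standardised sum of the third derivatives of $\ell$ at $0$, are at most $n^{\epsilon/2}$ in size.

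**Localising the posterior.** By (A1), on a small fixed ball,

$$\sum_i\{\ell(\theta,y_i)-\ell(0,y_i)\}\le Cn^{(1+\epsilon)/2}|\theta|-n|\theta|^2/C.$$

The left side is at least $-1$ for $|\theta|\le1/n$. So the part of the ball outside $\mathcal B=\{|\theta|\le n^{\epsilon-1/2}\}$ has posterior mass at most $Cn^p\exp(-n^{2\epsilon}/C)$.

By (A2) and (A3), conditioning the posterior on $\mathcal B$ changes each quantity in the lemma by $O(n^{-k})$, outside a negligible event. A union bound gives the same conclusion for all the leave-one-out posteriors. We use these conditioned posteriors from now on.

Put $u=\sqrt n\,\theta$. By Taylor's theorem its log density is, up to a constant,

$$-\tfrac12(u-X_n)^TJ(u-X_n)+n^{-1/2}Q_1(u,\zeta_n)+O(n^{-1+C\epsilon}),$$

where $Q_1$ is a fixed polynomial. Hence the density of $u$ is bounded by a constant. For every fixed polynomial $w$,

$$E_{\theta|y}w(u)=E_*w+n^{-1/2}\operatorname{cov}_*(w,Q_1)+O(n^{-1+C\epsilon}),\tag{4}$$

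where $*$ refers to $N(X_n,J^{-1})$. Both Gaussian terms are polynomials in $\zeta_n$.

**Expanding the scores.** Let $D(\theta)=E_zd(\theta,z)$. On $\mathcal B$,

$$nD(\theta)=\sqrt n\,U^Tu+\tfrac12u^T\ddot Du+O(n^{-1/2+3\epsilon}),$$

and (4) gives the first assertion. Next,

$$n(\hat\Delta-\Delta_P)=W_n^TE_{\theta|y}u+E_{\theta|y}\sum_i\{r(\theta,y_i)-E_zr(\theta,z)\}.$$

The absolute value of the last term is at most

$$C\int_{|u|\le n^\epsilon}\Big|\sum_i\{r(u/\sqrt n,y_i)-E_zr(u/\sqrt n,z)\}\Big|\,du.\tag{5}$$

By the Rosenthal and Minkowski inequalities, (5) has $L^k$ norm $O(n^{-\alpha/2+C\epsilon})$ for every $k\ge1/\epsilon$. Markov's inequality and (4) give the second assertion. The third follows from (4) and

$$\sqrt n\,E_z[\phi(z)d(\theta,z)]=\gamma^Tu+O(\sqrt n\,|\theta|^{1+\alpha}).$$

**Cross-validation.** Write $d_i=d(\theta,y_i)$ and $\ell_i=\ell(\theta,y_i)-\ell(0,y_i)$. Both are $O(n^{-1/2+2\epsilon})$ on $\mathcal B$. Deleting $y_i$ reweights the posterior by $e^{-\ell_i}$, so

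$$\begin{aligned}(E_{\theta|y}-E_{\theta|y_{-i}})d_i&=\operatorname{cov}_{\theta|y}(d_i,\ell_i)+O(n^{-3/2+C\epsilon})\\&=n^{-1}\dot d(y_i)^TJ^{-1}\dot\ell(y_i)+O\big(n^{-3/2+C\epsilon}+n^{-1/2+C\epsilon}E_{\theta|y}|r(\theta,y_i)|\big).\end{aligned}$$

Apply the argument for (5) to $|r|$, and use $E_z|r|=O(|\theta|^{1+\alpha})$. This gives $\sum_iE_{\theta|y}|r(\theta,y_i)|\le n^{(1-\alpha)/2+C\epsilon}$ outside a negligible event. The leading terms sum to a sample mean with expectation $\operatorname{Tr}K$, which proves the last assertion. ■

A close decision requires $A_n$ to be of order one, so the central limit theorem is too coarse. The next lemma adapts the classical Fourier proof of the non-lattice local limit theorem (Breiman (1968), Chapter 10). Put $\Gamma(\zeta)=1+|\zeta|+e^{|T|}$, where $T$ is the third block of $\zeta$.

**Lemma 6** *Suppose that $0\le H(x,\zeta)\le C\Gamma(\zeta)^k\,\mathbb 1\{|x|\le C\Gamma(\zeta)^k\}$ for some $k$. Suppose also that, for each $\zeta$, the measurable function $H$ is continuous at $(x,\zeta)$ for all but finitely many $x$. Then*

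$$\sqrt n\,EH(A_n,\zeta_n)\to\frac1{\sqrt{2\pi}\,\sigma}E^0\int H(x,\zeta_\infty)\,dx.$$

**Proof.** Let $\chi(t,s)=E\exp\{ita(z)+is^T\zeta(z)\}$. If $w$ is continuous and integrable, with compactly supported Fourier transform $\hat w$, then

$$\sqrt n\,E[w(A_n)e^{is^T\zeta_n}]=\frac1{2\pi}\int\hat w(v/\sqrt n)\,\chi(v/\sqrt n,s/\sqrt n)^n\,dv.$$

Fix $s$. For small $\eta$, a second-order expansion bounds $|\chi|^n$ by $Ce^{-v^2/C}$ on $|v|\le\eta\sqrt n$. On the rest of the support it is exponentially small, because (A4) makes $a(z)$ non-lattice. By dominated convergence and Gaussian Fourier inversion, the limit is

$$\frac{\int w}{\sqrt{2\pi}\,\sigma}\,E^0e^{is^T\zeta_\infty}.$$

Take $w(x)=w_0(x)e^{itx}$ with $w_0(x)=(\sin^2x+\sin^2\pi x)/x^2>0$. Lévy's continuity theorem gives weak convergence of the laws of $(A_n,\zeta_n)$ weighted by $\sqrt n\,w_0(A_n)$. This proves the lemma for compactly supported $H$.

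To remove the restriction, split the sample into halves and write $\zeta_n=\zeta^{(1)}+\zeta^{(2)}$ and $\Gamma_j=\Gamma(\zeta^{(j)})$. Then $\Gamma(\zeta_n)\le\max_j\Gamma_j^2$. By the Berry–Esseen theorem, the contribution of either half to $A_n$ lies in a given interval of length $l$ with probability at most $C(1+l)/\sqrt n$. Conditioning on each half in turn gives

$$\sqrt n\,E[H\,\mathbb 1(\Gamma(\zeta_n)>M)]\le C\sum_{j=1}^2E[\Gamma_j^{4k}\,\mathbb 1(\Gamma_j^2>M)].$$

Every moment of $\Gamma_j$ is bounded, so this tends to zero as $M\to\infty$, uniformly in $n$. ■

### A.3 Proofs of Theorems 1 and 2

**The regret of a penalty.** Define $\lambda(x,e)=\max(x,0)-x\,\mathbb 1(x+e>0)$. This vanishes unless $|x|\le|e|$, and $\int\lambda(x,e)\,dx=e^2/2$. We have

$$nR_n(P',\delta)=E[\Lambda_n\lambda(n\Delta_{P'},e_n)],\qquad e_n=n(\hat\Delta-\Delta_{P'})-\hat c_n.$$

Put $Q_\phi(\zeta_n)=Q(\zeta_n)+\gamma^TX_n$ and fix $\eta\in(0,1)$. By Lemma 5, outside a negligible event the two arguments of $\lambda$ are within $\eta$ of

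$$x=A_n+Q_\phi(\zeta_n),\qquad e=(W_n-\gamma)^TX_n-c.$$

Changing each argument by at most $\eta$ changes $\lambda(x,e)$ by at most

$$\eta\,\mathbb 1(|x|\le|e|+2\eta)+(|e|+\eta)\,\mathbb 1(|x+e|\le2\eta).$$

The integral of this bound over $x$ is at most $C\eta(1+|e|)$. Apply Lemma 6 to $\lambda$ and to the bound, each multiplied by $\exp(T_n-E\phi^2/2)$. Letting $\eta\to0$ gives

$$n^{3/2}R_n(P',\delta)\to\frac1{2\sqrt{2\pi}\,\sigma}E^0\Big[\exp(T-E\phi^2/2)\,\{(W-\gamma)^TX-c\}^2\Big].\tag{6}$$

Take $\phi=0$. Gaussian conditioning gives $E^0[WX^T]=K-KUU^TV/\sigma^2$, whose trace is (2). Together with the last assertion of Lemma 5, this proves Theorem 1. ■

**The one-dimensional case.** Now $W$, $W_n$ and $\gamma$ are almost surely orthogonal to $\mathcal N$, and under $E^0$ we have $X\in\mathcal N$. Thus $c^\star=\omega=0$, and the square in (6) equals $c^2$. The conditional variance of $T$ is $E\phi^2-(E[\phi a])^2/\sigma^2$, which gives the stated limit.

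For the uncorrected rule, note that $X_n-VU(U^TX_n)/\sigma^2\in\mathcal N$. Hence

$$(W_n-\gamma)^TX_n=\frac{(W_n-\gamma)^TVU}{\sigma^2}\cdot\frac{A_n}{\sqrt n}.\tag{7}$$

We work on the event that the loss is positive, where $|n\Delta_{P'}|\le|e_n|$. Lemma 5 first gives $e_n\prec1$, and hence $A_n\prec1$. Substituting into (7) improves the first bound to $e_n\prec n^{-\alpha/2}$. Consequently

$$n\Delta_{P'}\prec n^{-\alpha/2},\qquad A_n+Q_\phi(\zeta_n)\prec n^{-\alpha/2}.$$

Let $j$ be the number of copies in (A4). Form $A^-$ and $\zeta^-$ by dropping the last $j$ summands from $A_n$ and $\zeta_n$. Then $A_n-A^-\prec1$ and $Q_\phi(\zeta_n)-Q_\phi(\zeta^-)\prec n^{-1/2}$. Outside a negligible event, a positive loss therefore requires both

$$|A^-|\le n^\epsilon\qquad\text{and}\qquad|A_n+Q_\phi(\zeta^-)|\le n^{\epsilon-\alpha/2}.$$

The first event has probability $O(n^{\epsilon-1/2})$, by the Berry–Esseen theorem. Given the first $n-j$ observations, the second has probability $O(n^{\epsilon-\alpha/2})$, by (A4). Outside a negligible event the loss is at most $n^{\epsilon-1-\alpha/2}$ and $\Lambda_n\le n^\epsilon$. The regret is thus $O(n^{-3/2-\alpha+4\epsilon})$, which proves (i).

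**The lower bound.** Choose $x_0\in\mathcal N$ such that $x_0^T\dot d$ is not almost surely zero. This variable has mean zero. Let $\phi$ be its sign, centred, so that $\gamma^Tx_0=E|x_0^T\dot d|>0$. Under $E^0$, the vector $X$ is a non-degenerate Gaussian on $\mathcal N$. Hence $\gamma^TX\ne0$ almost surely.

Put $\lambda_0(x,x')=\min(|x|,|x'|)\,\mathbb 1(xx'<0)$. When $\Delta_P$ and $\Delta_{P'}$ have opposite signs, each choice is wrong for one of the two distributions. So every rule satisfies

$$n\{R_n(P,\delta)+R_n(P',\delta)\}\ge E[\min(1,\Lambda_n)\,\lambda_0(n\Delta_P,n\Delta_{P'})].$$

The function $\lambda_0$ is Lipschitz. Moreover $\lambda_0(x,x+e)$ vanishes for $|x|>|e|$ and has integral $e^2/4$. The argument leading to (6) shows that $\sqrt n$ times the right side tends to

$$\frac1{4\sqrt{2\pi}\,\sigma}E^0\big[\min\{1,\exp(T-E\phi^2/2)\}\,(\gamma^TX)^2\big]>0.$$

The matching upper bound is (6). ■

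### A.4 Proofs of Theorems 3 and 4

In both problems the posterior is normal with fixed variance. So $E_{\theta|y}d(\theta,z)=\bar d(\bar\theta,z)$ for a known function $\bar d$, and $\Delta_P=D_P(\bar\theta)$, where $D_P(t)=E_z\bar d(t,z)$. We will check the following properties, uniformly over the class and for large $n$.

- **(B1)** On a fixed interval $[-\rho,\rho]$ we have $C^{-1}\le|D_P'|\le C$, and $D_P$ has a zero $t_P=O(1/n)$. The event $|\bar\theta|>\rho$ is negligible, and $\Delta_P$ is bounded in $L^2$.
- **(B2)** Given either half of the sample, $\bar\theta$ has a density bounded by $C\sqrt n$.

For (B2) we use the following result: a sum of $j$ independent variables with densities bounded by $L$ has a density bounded by $L\sqrt{2/j}$ (Bobkov and Chistyakov (2014)).

The next lemma reduces selection to the estimation of $t_P$. A quadratic relation between excess risk and the error in a threshold is familiar in classification (Hall and Kang (2005)). Here the point being classified, $\bar\theta$, depends on the same data as the estimated threshold.

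**Lemma 7** *Assume (B1) and (B2).*

*(a) Let $\tilde D(t)=n^{-1}\sum_i\tilde d(t,y_i)$, for a deterministic function $\tilde d$. Suppose that, outside a uniformly negligible event, $\tilde D$ is monotone on $[-\rho,\rho]$ in the same direction as $D_P$, with absolute slope at least $C^{-1}$. Then selecting $M_2$ when $\tilde D(\bar\theta)>0$ has regret at most $C\sqrt n\,E[\tilde D(t_P)^2]+O(n^{-k})$, for every $k$.*

*(b) Let $P_0$ and $P_1\ll P_0$ belong to the class, with $D_{P_0},D_{P_1}$ monotone in the same direction. Suppose that under $P_0$ the density of $\bar\theta$ is at least $\sqrt n/C$ between $t_{P_0}$ and $t_{P_1}$, and that the log likelihood ratio of each half sample is bounded in $L^2$. Then every rule has*

$$R_n(P_0,\delta)+R_n(P_1,\delta)\ge C^{-1}\sqrt n\,D_{P_1}(t_{P_0})^2.$$

**Proof.** (a) Outside a negligible event, a wrong choice implies $|\bar\theta-t_P|\le C|\tilde D(t_P)|$, and it costs at most $C|\bar\theta-t_P|$. Write $\tilde D(t_P)=B_1+B_2$, the contributions of the two halves. The loss is at most

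$$C\sum_{j=1}^2|B_j|\,\mathbb 1(|\bar\theta-t_P|\le C|B_j|).$$

By (B2), its expectation is at most $C\sqrt n\,(EB_1^2+EB_2^2)$. This suffices, since $E[B_1B_2]=EB_1\,EB_2\ge0$.

(b) Let $\mathcal I$ be the middle third of the interval between the two zeros. By (B1), $|\mathcal I|\ge|D_{P_1}(t_{P_0})|/C$. On $\mathcal I$ the two advantages have opposite signs, and each has size at least $|\mathcal I|/C$. With $\Lambda$ the likelihood ratio, the sum of the regrets is therefore at least

$$C^{-1}|\mathcal I|\,E_{P_0}[\min(1,\Lambda)\,\mathbb 1(\bar\theta\in\mathcal I)].$$

We have $P_0(\bar\theta\in\mathcal I)\ge\sqrt n\,|\mathcal I|/C$. If $\log\Lambda<-2M$, then one half sample has log likelihood ratio below $-M$. Conditioning on that half and using (B2) gives

$$P_0(\bar\theta\in\mathcal I,\ \log\Lambda<-2M)\le C\sqrt n\,|\mathcal I|/M^2.$$

A large fixed $M$ completes the proof. ■

**The marginal logarithmic score.** Here $\bar d(t,z)=tz'-(t^2+v)/2$, with $v=1/(2n+\kappa)$. Property (B1) holds with $\rho=1/4$ and

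$$t_P=\mu'-\sqrt{\mu'^2-v}\asymp1/n.$$

Take $\tilde d=\bar d$, and let $\hat\mu'$ be the sample mean of the first coordinates. The slope of $\tilde D$ is $\hat\mu'-t$, and $\tilde D(t_P)=t_P(\hat\mu'-\mu')$ has second moment $O(n^{-3})$. Lemma 7(a) gives the upper bound.

For the lower bound, give $P_0$ the means $(1,-1)$ and $P_1$ the means $(1+n^{-1/2},-1)$. The conditions of Lemma 7(b) are immediate for these normal distributions. Since $D_{P_1}(t_{P_0})=n^{-1/2}t_{P_0}\asymp n^{-3/2}$, Theorem 3 follows. ■

**The quantile score: upper bounds.** Let $\xi$ be standard normal and put $\Psi(x)=E\max(\xi-|x|,0)$, so that $\int\Psi=1/2$. Direct calculation gives

$$\bar d(t,z)=d(t,z)-m^{-1/2}\Psi\big(\sqrt m\,(z-q-t)\big),\tag{8}$$

$$D_P'(t)=\tau-E\,G(q+t+\xi/\sqrt m).$$

Both $d$ and $\bar d$ are 1-Lipschitz in $t$.

Take $\rho=\nu/(4L)$. For large $n$ we have $\nu/2\le|D_P'|\le1$ on $[-\rho,\rho]$, and $|D_P(0)|\le L/(2m)$. The exponential moment and the bound on the mean give the rest of (B1). Replacing $G$ by the empirical distribution function changes the slopes by at most $\nu/4$ outside a negligible event, by the Dvoretzky–Kiefer–Wolfowitz inequality. This holds with or without the averaging over $\xi$, so Lemma 7(a) applies to both rules in Theorem 4.

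For the uncorrected rule, $\tilde d=\bar d$ and $E\tilde D(t_P)=0$. By (8),

$$E\tilde D(t_P)^2\le\frac2n\Big(t_P^2+Lm^{-3/2}\int\Psi^2\Big)=O(n^{-5/2}).$$

Its regret is therefore $O(n^{-2})$, uniformly over $\mathcal G_0$.

For rule (3), $\tilde D(t)=n^{-1}\sum_id(t,y_i)-\hat g(q)/(2m)$. Let $h=n^{-1/(2\beta+1)}$. The estimate $\hat g(q)$ has bias $O(h^\beta)$ and variance $O(1/(nh))$ (Tsybakov (2009), Section 1.2). Since $D_P(t_P)=0$,

$$E\tilde D(t_P)=\frac1m\int\Psi(x)\{g(q+t_P+x/\sqrt m)-E\hat g(q)\}\,dx=O\big(n^{-1}\{n^{-\min(\beta,1)/2}+h^\beta\}\big).$$

For $\beta>1/2$ this is $O(h^\beta/n)$. The variance of $\tilde D(t_P)$ is $O(n^{-3}h^{-1})=O(h^{2\beta}/n^2)$. The regret is therefore $O(n^{-3/2}h^{2\beta})$.

**The quantile score: lower bound.** We use the standard local perturbation of a density (Tsybakov (2009), Chapter 2). Put

$$b=\max(\beta,1/2),\qquad h=m^{-1/(2b+1)},\qquad\varepsilon=\varepsilon_0h^b.$$

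Let $w$ be smooth, even and supported on $[-1,1]$, with a unique maximum at $0$ and $w''(0)<0$. Let $P_0$ have density $g_0$, and let $P_1$ have density

$$g_1(z)=g_0(z)-\varepsilon\,w''\big((z-q)/h\big).$$

The perturbation preserves the total mass, the mean and $G(q)$. For $\beta>0$ its Hölder norm is at most $C\varepsilon_0$. Hence $g_1\in\mathcal G_\beta$ for small fixed $\varepsilon_0$ and large $n$.

Under $P_0$, the function $g_1/g_0-1$ tends uniformly to zero, has mean zero, and has second moment $O(\varepsilon^2h)=O(1/n)$. Each half-sample log likelihood ratio is therefore bounded in $L^2$. For i.i.d. variables with bounded density and finite variance, the density of the standardised sum converges uniformly to the normal density (Feller (1971), Section XV.5). As $g_0$ has mean zero, this gives the density condition in Lemma 7(b).

Finally, $t_{P_0}=O(1/n)$, so (8) and the Lipschitz property give

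$$D_{P_1}(t_{P_0})=\int\bar d(t_{P_0},z)(g_1-g_0)(z)\,dz=\frac\varepsilon m\int\Psi(x)\,w''\Big(\frac x{h\sqrt m}\Big)dx+O(\varepsilon h/n).$$

If $\beta>1/2$, the last integral tends to $w''(0)/2\ne0$. If $\beta\le1/2$, then $h\sqrt m=1$, and two integrations by parts show that it equals $Ew(\xi)-w(0)\neq0$. In either case Lemma 7(b) gives a lower bound of order

$$n^{-3/2}\varepsilon^2\asymp n^{-3/2-2b/(2b+1)}.$$

This proves Theorem 4. ■

### A.5 Entries of Table 1

Let $P=N(0,s^2)$ with $U=\tau-G(q)\ne0$. Then (A1)–(A4) hold, the comparison is one-dimensional, and $\sigma=s|U|$. The last two rows of the table follow from Section A.4.

**BPSIC and LOO-CV.** We have $\operatorname{Tr}K=E[z\,\mathbb 1(z>q)]=s^2g(q)$. In (1), $\hat\theta=\bar\theta$, $J_n=m/n$, and $I_n$ settles at $s^2$. By (8), the first two terms together equal

$$-\frac\kappa{2m}-\sum_im^{-1/2}\Psi\big(\sqrt m\,(y_i-q-\bar\theta)\big).$$

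Replace $\bar\theta$ by a fixed $t\in[-1,1]$. The summands are $O(n^{-1/2})$, their total variance is $O(n^{-1/2})$, and the sum is $n$-Lipschitz in $t$. Its mean tends uniformly to $g(q+t)/2$. Bernstein's inequality on a grid of mesh $n^{-2}$ shows that the sum at $\bar\theta$ settles at $g(q)/2$.

The first two terms therefore cancel the third in the limit, and the penalty settles at $s^2g(q)$. The Huber curvature mentioned in Section 5 is a window estimate of the density with width $n^{-1/3}$, which settles at $g(q)$ by the Dvoretzky–Kiefer–Wolfowitz inequality. By Theorem 1, both criteria have

$$n^{3/2}R_n\to\frac{s^3g(q)^2}{2\sqrt{2\pi}\,|U|}.$$

**The cumulative score.** Let $\bar\theta_i$ be the posterior mean after $i$ observations. The $i$th score difference has conditional mean $U\bar\theta_{i-1}+O(\bar\theta_{i-1}^2+1/i)$ and second moment $O(1/i)$. The cumulative difference is thus $U\sum_{i<n}\bar\theta_i+O_p(\log n)$. Also $\sqrt n\,(\Delta_P-U\bar\theta_n)\to0$ in $L^1$.

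The Gaussian pair $(\sqrt n\,\bar\theta_n,\ n^{-1/2}\sum_{i<n}\bar\theta_i)$ has limiting means zero, variances $s^2$ and $2s^2$, and covariance $s^2$. Its limiting correlation is $2^{-1/2}$, so

$$\sqrt n\,R_n\to(1-2^{-1/2})\,\sigma/\sqrt{2\pi}.$$

For $s=2$ and $\tau=0.95$ we have $U\approx0.1554$ and $g(q)\approx0.1422$, which give the tabulated constants. ■
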